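# The limits of model-based Interval Estimation for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based Interval Estimation (MBIE) plans optimistically over a confidence set for each transition distribution, and its sample-complexity bound is quadratic in the number of states. We show that better confidence sets cannot remove this dependence. Suppose that rewards are known, that each set is computed from the samples of its own state-action pair, and that with probability 0.99 all sets always contain the truth. Then, whatever their shape, the learner makes $\Omega(S^2A/(\epsilon^2(1-\gamma)^3))$ mistakes on some MDP with $S$ states and $A$ actions. Kullback–Leibler sets attain this rate up to logarithms. Selecting each set with $b$ bits per state of arbitrary side information saves at most a factor $O((1+b)4^b)$, down to the linear rate. For fixed $\gamma$ and polynomially small $\epsilon$, this tradeoff is also tight up to logarithms. Finally, for MBIE itself, run to the accuracy its original analysis requires, the optimal bound is $\tilde\Theta(S^2A/(\epsilon^2(1-\gamma)^4))$. The lower bounds assume that $\gamma\ge1/2$, that $S$ is large, that $\epsilon$ is small, and that $\epsilon^{-2}(1-\gamma)^{-3}\le 2^S$.

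*Keywords:* Reinforcement learning; Confidence sets; Sample complexity; Lower bounds

## 1. Introduction

A reinforcement-learning agent has to decide how long to keep trying an action that looks inferior. Interval Estimation (IE) gives a simple answer: keep trying it for as long as some statistically plausible environment makes it the best one. Strehl and Littman [15] analyzed this rule for Markov Decision Processes (MDPs). Their algorithm, MBIE, regards a transition distribution as plausible if it lies in an $L_1$ ball around the empirical distribution. They bounded its sample complexity by $\tilde O(S^2A/(\epsilon^3(1-\gamma)^6))$ and suggested that other sets, such as those based on Kullback–Leibler (KL) divergence, might do better.

Several shapes have since been studied [2,4,5,9]. This paper determines how much can be gained from any shape.

### 1.1. General form of the argument

The planner uses a confidence set in only one direction, that of the value function. A set that is likely to contain an unknown $S$-dimensional distribution must have large volume, and the Blaschke–Santaló inequality then shows that it is wide in all but a very small fraction of directions. The fraction is small enough to survive a union bound over exponentially many candidate sets.

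Width alone does not force mistakes. The set of the optimal action may be just as wide, and a learner may even widen it deliberately. We therefore build an MDP in which widening cannot help. The optimal action can be greedy only after a constant fraction of all the state-action pairs have narrow sets.

### 1.2. Markov Decision Processes

An MDP has $S\ge2$ states, $A\ge2$ actions, transition distributions $T(s,a)$, rewards in $[0,1]$ with means $R(s,a)$, and a discount factor $\gamma<1$. We write
$$H=1/(1-\gamma),\qquad h=\lceil H\rceil .$$
If $\gamma\ge1/2$, then $h\le 3H/2$ and $1/8\le\gamma^h\le1/e$.

The optimal value functions are $V^*$ and $Q^*$. The history up to and including the state $s_t$ is $c_t$, and $V^{\mathcal A}(c_t)$ is the expected discounted return of the learner $\mathcal A$ from that point. The notation $\tilde O$ hides powers of $\ln(SAH/(\epsilon\delta))$.

### 1.3. Overview of main results

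Our main result, Theorem 1, is a lower bound for every IE learner whose sets contain the truth. The sets need not be convex or symmetric, and they need not shrink. Theorem 2 gives corresponding upper bounds, and Theorem 3 treats MBIE itself. Under the parameter restrictions in those theorems, and omitting constants and logarithms, the results are as follows.

| Learner | Lower bound | Upper bound |
|---|---|---|
| Best sets, known rewards | $S^2AH^3/\epsilon^2$ | $S^2AH^3/\epsilon^2$ |
| The same with $b$ bits per state, for fixed $\gamma$ and small $\epsilon$ | $4^{-b}S^2A/\epsilon^2$ | $4^{-b}S^2A/\epsilon^2$ |
| MBIE | $S^2AH^4/\epsilon^2$ | $S^2AH^4/\epsilon^2$ |

A sharper analysis thus improves the bound of [15] by $H^2/\epsilon$, and better sets improve it by another factor of $H$. With known rewards, only logarithmic factors remain to be gained unless the sets are given extensive side information. With estimated rewards capped at 1, our general lower bound is weaker by one factor of $H$.

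### 1.4. Related work

The lower bounds that hold for all algorithms are linear in $S$ [7,9,14]. That of Lattimore and Hutter [9] is of order $SAH^3/\epsilon^2$. Linear dependence is attained by Delayed Q-learning [14] and by Mormax [16], whose bound is $\tilde O(SAH^6/\epsilon^2)$. For fixed $\gamma$, Theorem 1 therefore separates Interval Estimation from these algorithms by a factor of $S$, up to logarithms.

The looseness of transition confidence sets is a familiar observation. Osband and Van Roy [13] illustrate it for standard constructions. Azar et al. [1] avoid it by applying concentration inequalities to $V^*$ alone, and Neu and Pike-Burke [12] relate the two forms of optimism by duality. We know of no earlier proof that the loss is unavoidable for all shapes, or of a tradeoff with side information.

The closest lower bound is the quadratic one of Jin et al. [6] for reward-free exploration. There the learner must solve every reward function, whereas ours faces a single, known one. Lower bounds for other restricted classes concern quickly decaying bonuses [8] and the instance-dependent regret of optimistic algorithms [3].

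Our upper bounds use established techniques. The rate in Theorem 2(a) was obtained in [9] for a related algorithm, and we prove it here to show that it is attained within our class. The proof uses the total-variance argument of [9], the recursion of [1], and a splitting of the variance term as in [10]. The stored vector in Theorem 2(b) is a reference value function in the sense of [18].

## 2. Performance metrics

**Definition 1** (see [7,15]). Timestep $t$ is a *mistake* if $V^{\mathcal A}(c_t)<V^*(s_t)-\epsilon$. The *sample complexity* of a run is its number of mistakes. The *average loss* of a trial of length $n$ is
$$\frac1n\sum_{t\le n}\Big(V^*(s_t)-\sum_{i=t}^n\gamma^{i-t}r_i\Big).$$

Let $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$ be the *gap* of the action taken. Telescoping the Bellman equation gives
$$V^*(s_t)-V^{\mathcal A}(c_t)=E\Big[\sum_{j\ge0}\gamma^j\Delta_{t+j}\,\Big|\,c_t\Big].\tag{1}$$
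Because rewards are nonnegative, the expected average loss is at least the average over $t\le n$ of the expectation of (1).

## 3. Formal description of Interval Estimation

### 3.1. Arbitrary confidence sets

**Definition 2.** An *IE learner with $b\ge0$ bits per state* has a *menu* for every pair $(s,a)$ and every finite sequence of next-states. A menu consists of at most $2^{bS}$ nonempty closed sets of distributions. Menus are fixed in advance and may depend on $S,A,\gamma,\epsilon,\delta$.

On timestep $t$, the learner selects a set $C_t(s,a)$ for each pair, from the menu of some prefix of the next-states observed at that pair. It solves
$$\tilde Q_t(s,a)=\tilde R_t(s,a)+\gamma\max_{q\in C_t(s,a)}q\cdot\tilde V_t,\qquad \tilde V_t(s)=\max_a\tilde Q_t(s,a),\tag{2}$$
and acts greedily. Selection and tie-breaking may be arbitrary measurable functions of everything the learner knows, and may be randomized.

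When $b=0$, each set is computed from samples of its own pair. When $b=1$, the learner can already use its current value function to choose among $2^S$ shapes and radii.

We consider two treatments of rewards.

- *Known rewards.* The learner is given $R$ and uses $\tilde R_t=R$. Its selections may depend on $R$, but its menus may not.
- *Estimated rewards.* The number $\tilde R_t(s,a)\in[0,1]$ is any function of the history, subject to one condition: if the pair has been tried at least $S/\epsilon^2$ times and has always paid $r$, then $\tilde R_t(s,a)\le r+\epsilon$. An untried pair may be assigned $\tilde Q_t=H$ in place of (2).

**Definition 3.** A run is *admissible* if $T(s,a)\in C_t(s,a)$ and $\tilde R_t(s,a)\ge R(s,a)$ for all $t,s,a$. A learner is *valid* if, on every MDP, its run is admissible with probability at least $0.99$.

Eq. (2) is the fixed-point equation of a monotone contraction. Hence, on an admissible run,
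$$\tilde V_t\ge V^*,\qquad \tilde Q_t(s,a)\ge R(s,a)+\gamma\, q\cdot \tilde V_t\quad\text{for all }q\in C_t(s,a).\tag{3}$$

### 3.2. Three examples

Each example uses at most $m$ samples of a pair in its model and breaks ties by a fixed rule. Let $n$ be the number of samples in use, let $\hat T$ and $\hat R$ be their empirical estimates, and put $L=3\ln m$.

*MBIE* [15] uses $\tilde R=\hat R+\epsilon^R_n$ and the set $\{q:\|q-\hat T\|_1\le\epsilon^T_n\}$, where
$$\epsilon^R_n=\sqrt{\frac{\ln(2/\delta_R)}{2n}},\qquad \epsilon^T_n=\sqrt{\frac{2[\ln(2^S-2)+\ln(1/\delta_T)]}{n}}$$
and $\delta_R,\delta_T\in(0,1)$ are inputs. Untried pairs have value $H$. (Eq. (5) of [15] prints $m$ in the second denominator. We use $n$, as the proof of its Lemma 5 does.) This reward bound can exceed 1. Once capped at 1, it meets the condition for estimated rewards whenever $\ln(2/\delta_R)\le2S$ and $m\ge S/\epsilon^2$. Theorem 3 concerns the uncapped algorithm.

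*MBIE-KL* has known rewards and uses $\{q:\mathrm{KL}(\hat T\|q)\le SL/n\}$, or the whole simplex if $n=0$.

*MBIE-KL($b$)*, for an integer $b\ge0$, treats each pair as MBIE-KL does until that pair has $n_1$ samples. The number $n_1$ is specified in Section 5.2. The pair then stores a vector $u$, obtained by rounding each coordinate of $\min_{t'\le t}\tilde V_{t'}$ down to a multiple of $2^{-b}H$ smaller than $H$. It discards its samples and starts again with the sets
$$\big\{q:\ \mathrm{KL}(\hat T\|q)\le SL/n,\ \ (q-\hat T)\cdot u\le H\sqrt{L/n}\big\}.$$
Its menus are indexed by $u$, so it uses $b$ bits per state.

## 4. Analysis of arbitrary confidence sets

**Theorem 1.** *There is an absolute constant $c>0$ for which the following holds. Suppose that*
$$\gamma\ge\tfrac12,\qquad (1+b)4^b\le cS,\qquad \epsilon\le c2^{-b},\qquad H^3/\epsilon^2\le2^S .$$
*Let $\mathcal A$ be a valid IE learner with $b$ bits per state, and put*
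$$N^*=\frac{c\,S^2AH^3}{(1+b)4^b\epsilon^2}.$$

*(a) With known rewards, there is an MDP on which, with probability at least $1/2$, every timestep $t\le N^*$ is a mistake. On this MDP, every trial of length at most $N^*$ has expected average loss greater than $\epsilon$.*

*(b) With estimated rewards, there is an MDP on which $\mathcal A$ makes at least $N^*/H$ mistakes with probability at least $1/2$.*

The proof has three steps. Lemma 2 shows that a set selected from a menu is unlikely to be both correct and narrow in a random direction. Lemma 3 applies this to many state-action pairs at once. We then place all of these pairs behind a single decision.

### 4.1. Correct sets are rarely narrow

We use the following functional form of the Blaschke–Santaló inequality.

**Lemma 1** (Lehec [11]). *Let $f,g\ge0$ be Borel functions on $\mathbb R^d$ with $f(x)g(y)\le e^{-x\cdot y}$ for all $x,y$. If $0<\int f<\infty$ and $f$ has its barycenter at the origin, then $\int f\int g\le(2\pi)^d$.*

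Fix $\beta=1/2000$. In the next lemma, $x$ represents the unknown transition distribution, $X$ the samples, and $y$ the value function.

**Lemma 2.** *Let $x$ and $y$ be independent and uniform on $[-1,1]^d$ and $[1,2]^d$, respectively. Let $X$ take finitely many values and have law $P_x$ given $(x,y)$, where $P_0$ is positive and $\sum_X P_x(X)^2/P_0(X)\le e^d$ for every $x$. Let $Z$ be independent of $(x,y,X)$.*

*Suppose that $X$ determines a list of at most $K$ closed subsets of $[-1,1]^d$, and that $C$ is selected from this list as a function of $(X,y,Z)$. If $w=dK^{-1/d}/100$ is at least $\sqrt d/\beta^2$, then*
$$\Pr\big[x\in C\ \text{ and }\ x'\cdot y\le w\text{ for all }x'\in C\big]\le5\beta .$$

**Proof.** Let $\bar P$ be the marginal law of $X$. The conditional density of $x$ given $(X,y,Z)$ is
$$\nu(x')=2^{-d}P_{x'}(X)/\bar P(X),$$
which depends only on $X$. The ratios $P_x(X)/P_0(X)$ and $P_0(X)/\bar P(X)$ have expectations at most $e^d$ and $1$. By Markov's inequality,
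$$\nu(x)\le D:=(e/2)^d/\beta^2$$
except with probability $2\beta$.

Put $\nu'=\nu\,\mathbf 1[\nu\le D]$, and call a listed set *heavy* if its $\nu'$-mass is at least $\beta$. Conditioning on $(X,y,Z)$ shows that, with probability at most $\beta$, we have $\nu(x)\le D$ and $x\in C$ while $C$ is not heavy.

Next let $Y=\int|x'\cdot y|\,\nu(x')\,dx'$. Since $E(x\cdot y)^2=7d/9$,
$$EY=E|x\cdot y|\le\sqrt d\le\beta^2w.\tag{4}$$
Thus $Y\le\beta w$ except with probability $\beta$.

It remains to bound the probability that $Y\le\beta w$ and that some heavy set $C$ in the list satisfies $x'\cdot y\le w$ for all $x'\in C$. Let $\bar x$ be the barycenter of $\nu'\mathbf 1_C$. In this event $|\bar x\cdot y|\le Y/\beta\le w$, so $y$ belongs to
$$C^\circ=\{y':(x'-\bar x)\cdot y'\le2w\text{ for all }x'\in C\}.$$

Apply Lemma 1 to
$$f(v)=(\nu'\mathbf 1_C)(\bar x+v)/D,\qquad g=e^{-d}\,\mathbf 1_{(d/(2w))C^\circ}.$$
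Its hypothesis holds because $f\le1$ and $v\cdot v'\le d$ whenever $f(v)g(v')>0$. As $\int f\ge\beta/D$, we obtain
$$\operatorname{vol}(C^\circ)\le\frac D\beta\Big(\frac{4\pi ew}{d}\Big)^d=\beta^{-3}\Big(\frac{2\pi e^2w}{d}\Big)^d\le\frac{2^{-d}}{\beta^3K}\le\frac\beta K .$$
The last step uses $d\ge10^4/\beta^4$, which follows from the hypothesis on $w$.

The collection of sets $C^\circ$ is determined by $X$, while $y$ is independent of $X$ and has density at most 1. A union bound over the list gives probability at most $\beta$. The four contributions sum to $5\beta$. □

### 4.2. Test states

Both parts of Theorem 1 use the same random component. It has a scale parameter $\omega$, equal to $2^{18}\epsilon/H$ in part (a) and to $256\epsilon$ in part (b). Define
$$k=\Big\lfloor\frac{S}{4(b+2)}\Big\rfloor,\qquad d=S-k-3,\qquad K=2^{(b+3)d},\qquad w=\frac{d}{800\cdot2^b},$$
$$\kappa=\frac{64d\omega}{w},\qquad n_0=\Big\lfloor\frac{2dH}{\kappa^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{kAn_0}4\Big\rfloor .$$
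For small enough $c$, the hypotheses of the theorem give
$$\kappa\le1,\qquad w\ge\sqrt d/\beta^2,\qquad (b+2)(k+3)\le d,\qquad n_0\le SH^3/\epsilon^2\le S2^S.$$
Consequently,
$$(n_0+1)2^{bS}+1\le2^{(b+2)S}\le K,\qquad N=\Theta\Big(\frac{S^2AH}{(1+b)4^b\omega^2}\Big).\tag{5}$$

The MDP has a root $o$, leaves $\ell_1,\dots,\ell_d$, another $k$ states called *test states*, and two spare states. Under every action, a leaf stays where it is with probability $\gamma$ and otherwise moves to $o$. For $x\in[-1,1]^d$, let $p_x$ be the distribution with
$$p_x(\ell_i)=\frac{1-\kappa x_i}{4Hd}$$
and all remaining mass on $o$.

Draw $y$ uniformly from $[1,2]^d$. For each of the $kA$ pairs at test states, draw an independent uniform $x\in[-1,1]^d$. If $|x\cdot y|\le w/8$, the pair has transition distribution $p_x$. Otherwise we call the pair *discarded* and give it $p_0$. The transitions not yet specified will be fixed in advance, and all rewards will be deterministic functions of $y$.

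Put $W(o)=0$ and $W(\ell_i)=-Hy_i/16$, and let $\mu=\sum_iy_i/(64d)\in[1/64,1/32]$. Then
$$p_x\cdot W=-\mu+\omega\,\frac{x\cdot y}{w}.$$
In particular, every test pair satisfies
$$|T(s,a)\cdot W+\mu|\le\omega/8.\tag{6}$$
The learner's optimistic counterpart of $T(s,a)\cdot W$, averaged over test states, is
$$\Phi_t=\frac1k\sum_{s\text{ test}}\max\{p_{x'}\cdot W:\ p_{x'}\in C_t(s,a)\text{ for some }a\}.$$

**Lemma 3.** *With probability at least $0.978$ over the MDP and the run, the run is admissible and*
$$\Phi_t\ge-\mu+7\omega/16$$
*on every timestep preceded by at most $N$ actions at test states.*

**Proof.** Call a test pair *narrow* at time $t$ if every $x'$ with $p_{x'}\in C_t(s,a)$ satisfies $x'\cdot y\le w$.

Generate the outcomes of each pair in advance. For a test pair, generate one sequence from $p_x$ and another from $p_0$, the second to be used if the pair is discarded. Now fix a test pair. Let $X$ be the first $n_0$ entries of its $p_x$-sequence. Let $Z$ consist of the learner's coins and the parameters and sequences of all other pairs. We have
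$$\chi^2(p_x\|p_0)\le\frac{\kappa^2}{4H}+\frac{(\kappa/(4H))^2}{1-1/(4H)}\le\frac{\kappa^2}{2H},$$
so $\sum_XP_x(X)^2/P_0(X)\le(1+\kappa^2/(2H))^{n_0}\le e^d$.

Consider an auxiliary run in which this pair takes its outcomes from $X$ whether or not it is discarded, and which stops if it needs more. This run is a function of $(X,y,Z)$. Let $C=\{x':p_{x'}\in C_t(s,a)\}$ at the first time that the pair is narrow in this run, and let $C=\emptyset$ if there is no such time. By (5), $C$ belongs to a list of at most $K$ sets determined by $X$. Lemma 2 gives $\Pr[x\in C]\le5\beta$.

Call the pair *lucky* if $x\in C$ or if it is discarded. By (4), it is discarded with probability at most $8\beta^2\le\beta$. By Markov's inequality, at most $kA/4$ pairs are lucky, except with probability $24\beta=0.012$. Assume this, and assume that the run is admissible.

A pair that is not lucky cannot be narrow while it has at most $n_0$ samples. At the first such time the real and auxiliary runs would agree, and admissibility would give $x\in C$. After at most $N$ test actions, at most $kA/4$ pairs have more than $n_0$ samples. Hence at most $kA/2$ pairs are narrow, and at least half of the test states have a pair that is not narrow.

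Each such state contributes at least $-\mu+\omega$ to the sum defining $\Phi_t$. By admissibility and (6), each other test state contributes at least $-\mu-\omega/8$. Averaging proves the lemma. □

### 4.3. Sample complexity with known rewards

**Proof of Theorem 1(a).** Complete the MDP as follows.

- The agent starts at $o$. The spare states are unreachable, absorbing, and pay 0.
- Test states pay 0, and leaf $\ell_i$ pays $1/4-(1+\gamma)y_i/16\in[0,1/4]$.
- At $o$, one *safe* action pays $1/4$ and stays at $o$.
- Every other action at $o$ is *risky*. It moves to a uniformly random test state and pays
$$r_o=(1+\gamma)/4+\gamma^2(\mu-\omega/4)\in[0,1].$$

We claim that $V^*=H/4+W$ on the root and the leaves. This function satisfies the Bellman equation at the leaves and for the safe action. By (6), the resulting value of a risky action is at most
$$r_o+\gamma^2(H/4-\mu+\omega/8)=H/4-\gamma^2\omega/8 .$$
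This proves the claim and shows that risky actions have gap at least $\omega/32$.

On the event of Lemma 3, Eq. (3) shows that for $t\le N$ each risky action satisfies
$$\tilde Q_t(o,a)\ge r_o+\gamma^2(H/4+\Phi_t)>H/4 .$$
Suppose that the safe action were greedy at $o$. Then every state would have a greedy action with reward at most $1/4$. Eq. (2) would give $\max_s\tilde V_t(s)\le H/4$, regardless of the confidence sets, which is a contradiction.

By averaging, we can therefore fix one MDP on which the event $F$, that the safe action is taken during the first $N$ steps, has probability at most $0.022$. By Doob's maximal inequality, with probability at least $0.56$ we have $\Pr(F\mid c_t)\le1/20$ for all $t$.

Fix $t\le N-3h$ and a history $c_t$ with $\Pr(F\mid c_t)\le1/20$. Let $\pi_j$ be the conditional probability that $s_{t+j}$ is a leaf. Under any policy,
$$\pi_{j+1}\le\gamma\pi_j+(1-\gamma)/2,$$
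so $\pi_j\le(1+\gamma^j)/2\le0.69$ for $j\ge h$. A test state leads to $o$ with probability at least $3/4$. Thus, for $j\ge h$, at least one of $s_{t+j},s_{t+j+1}$ is the root with probability at least $0.23$.

The expected number of risky actions at the times $t+h,\dots,t+3h-1$ is consequently at least $0.23h-2h/20\ge h/8$. By (1),
$$V^*(s_t)-V^{\mathcal A}(c_t)\ge\gamma^{3h}\cdot\frac h8\cdot\frac\omega{32}\ge2^{-17}H\omega=2\epsilon .$$
With probability at least $0.56$, this holds for all $t\le N-3h$. By (5), $N-3h\ge N^*$ for small $c$. The left-hand side is always nonnegative, so its expectation exceeds $\epsilon$, which gives the statement about average loss. □

### 4.4. Sample complexity with estimated rewards

**Proof of Theorem 1(b).** The two spare states now serve as a *waiting state*, where the agent starts, and a *gate*.

- Under every action, the root moves to the waiting state with probability $\epsilon/H^2$, and the waiting state moves to the gate with probability $1-\gamma$. Otherwise each stays where it is.
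- At the gate, one safe action moves to $o$ and pays $1-\gamma^2(\mu-\omega/4)\in[0,1]$. The other, risky, actions move to a uniformly random test state.
- Leaf $\ell_i$ pays $1-(1+\gamma)y_i/16$. All remaining rewards are 1.

The Bellman equation gives $H-\epsilon\le V^*(o)\le H$, and then $H+W-\epsilon\le V^*\le H+W$ on the leaves. By (6), a risky action has gap at least $\gamma^2\omega/8-\epsilon\ge7\epsilon$.

On the event of Lemma 3, at each of the first $N$ visits to the gate, a risky action has
$$\tilde Q_t\ge H-\gamma^2(\mu-7\omega/16)-\epsilon .$$
We always have $\tilde V_t\le H$. So once the safe action has been tried $S/\epsilon^2$ times, it has
$$\tilde Q_t\le H-\gamma^2(\mu-\omega/4)+\epsilon ,$$
which is smaller. By (5) and the hypothesis $(1+b)4^b\le cS$, we have $\lceil S/\epsilon^2\rceil\le N/1000$. We can therefore fix an MDP on which the expected number of safe actions in the first $N$ visits to the gate is at most $0.023N$.

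At a timestep $t$ in the waiting state, let $\psi_t$ be the probability, given $c_t$, that the next action at the gate is safe. The time $\tau$ needed to reach the gate satisfies $E\gamma^\tau=\gamma/(1+\gamma)\ge1/3$. The quantity in (1) is thus at least $7\epsilon(1/3-\psi_t)$, so $t$ is a mistake whenever $\psi_t\le1/6$.

Let $I$ consist of the first $h$ timesteps of each of the first $N$ stays in the waiting state, taking the whole stay if it is shorter. Membership of $t$ in $I$ is determined by $c_t$, so $E\sum_{t\in I}\psi_t\le0.023hN$. By Markov's inequality, with probability at least $0.6$, at most $0.35hN$ members of $I$ have $\psi_t>1/6$.

Finally, $|I|$ is a sum of $N$ independent variables in $[0,h]$, each with mean $H(1-\gamma^h)\ge0.42h$. Since $N$ is large, Hoeffding's inequality gives $|I|\ge0.4hN$ with probability at least $0.9$. With probability at least $1/2$, there are then at least $hN/20$ mistakes. By (5), this is at least $N^*/H$ for small $c$. □

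## 5. Analysis of particular confidence sets

In the upper bounds of this section, $\epsilon,\delta\in(0,1)$ and $m=\lceil(2SAH/(\epsilon\delta))^{C_0}\rceil$ for a sufficiently large absolute constant $C_0$.

**Theorem 2.** *The known-reward learners MBIE-KL and MBIE-KL($b$) are valid. On any MDP, each of the following holds with probability at least $1-\delta$.*

*(a) MBIE-KL makes $\tilde O(S^2AH^3/\epsilon^2)$ mistakes.*

*(b) MBIE-KL($b$) makes $\tilde O\big((1+4^{-b}S)SAH^4/\epsilon^2+S^7A^2H^5/\epsilon\big)$ mistakes.*

The first term in (b) dominates when $\epsilon\le1/(S^6AH)$.

**Theorem 3.** *(a) With $\delta_R=\delta_T=m^{-3}$, MBIE makes $\tilde O(S^2AH^4/\epsilon^2)$ mistakes on any MDP, with probability at least $1-\delta$.*

*(b) Let $\gamma\ge1/2$ and $\epsilon\le H/40000$. For any inputs $m,\delta_R,\delta_T$ with $\epsilon^R_m,\epsilon^T_m\le\epsilon/H^2$, there is an MDP on which MBIE makes $\Omega(S^2AH^4/\epsilon^2)$ mistakes with probability at least $1/2$.*

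The accuracy condition in (b) holds for the inputs in (a), and for those prescribed by Eq. (12) of [15].

### 5.1. From one-step errors to mistakes

For all three learners, $0\le\tilde Q_t\le U:=(1+\sqrt L)H$. If the pair $(s_t,a_t)$ has $n$ samples in use, put $\zeta_t=1/(n+1)$ when $n<m$ and $\zeta_t=0$ when $n=m$. On a step that causes MBIE-KL($b$) to discard samples, put $\zeta_t=1$ instead. On every run,
$$\sum_t\zeta_t\le\Lambda:=SA(3+2\ln m).$$

The first lemma says that one sample cannot lower the optimistic values by much.

**Lemma 4.** *For each of the three learners, $\tilde V_{t+1}\ge\tilde V_t-HU\zeta_t$.*

**Proof.** This is immediate if $\zeta_t\in\{0,1\}$. Otherwise, let $q$ belong to the old set of the updated pair, and let $e_{s'}$ be the point mass at the observed next-state. Then $(nq+e_{s'})/(n+1)$ belongs to the new set. For the KL constraint this follows from joint convexity. For the other constraints it holds because $q-\hat T$ is multiplied by $n/(n+1)$.

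The new reward bound is also at least $n/(n+1)$ times the old one. Hence the new operator in (2) maps $\tilde Q_t$ to a function that is at least $\tilde Q_t-U\zeta_t$. Iterating this monotone contraction proves the claim. □

Write $G_t=\tilde V_t-V^*$ and $p_t=T(s_t,a_t)$. Let $\sigma_t^2$ be the variance of $V^*$ under $p_t$, and let $\lambda=1-1/(2H)$. Greediness implies that
$$G_t(s_t)+\Delta_t=\tilde Q_t(s_t,a_t)-Q^*(s_t,a_t).$$

**Lemma 5.** *Let $0<\xi\le1$ and $B\ge HU$. Suppose that, outside an event $F$, every timestep satisfies*
$$G_t(s_t)+\Delta_t\le\lambda\,p_t\cdot G_t+\frac\xi H+\frac{\xi\sigma_t^2}{H^2}+B\zeta_t.\tag{7}$$
*Then, except with probability $4HU\Pr(F)/\xi+1/m$, at most $O(BH\Lambda\ln(m)/\xi)$ timesteps have $\tilde V_t(s_t)-V^{\mathcal A}(c_t)>9\xi$.*

**Proof.** We first bound the accumulated variance. Let $J=H-V^*\in[0,H]$. From $V^*(s_t)\ge\gamma p_t\cdot V^*$ we get $p_t\cdot J\ge J(s_t)-1$, and hence
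$$\sigma_t^2\le p_t\cdot J^2-J(s_t)^2+2H.$$
Summation by parts gives $E[\sum_j\lambda^j\sigma^2_{t+j}\mid c_t]\le5H^2$.

Inequality (7) holds on every run once $2U\mathbf 1_F$ is added to its right-hand side. Unroll it using Lemma 4, and put $Y_t=E[\sum_j\lambda^j\zeta_{t+j}\mid c_t]$. Since $\lambda\ge\gamma$ and gaps are nonnegative, (1) yields
$$\tilde V_t(s_t)-V^{\mathcal A}(c_t)\le G_t(s_t)+E\Big[\sum_j\lambda^j\Delta_{t+j}\Big|c_t\Big]\le7\xi+2BY_t+4HU\Pr(F\mid c_t).$$
By Doob's inequality, the last term is at most $\xi$ for all $t$, except with probability $4HU\Pr(F)/\xi$.

It remains to count the steps with $Y_t>\xi/(2B)$. From any stopping time onward, the conditional expectation of $\sum_tY_t$ is at most $2H\Lambda$. By Markov's inequality, each further block of $\lceil8BH\Lambda/\xi\rceil$ such steps is completed with conditional probability at most $1/2$. So $\lceil\log_2m\rceil$ blocks are completed with probability at most $1/m$. □

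### 5.2. Sample complexity upper bounds

**Proof of Theorems 2 and 3(a).** We apply concentration inequalities to the sequence of outcomes of each pair, as justified in Appendix A of [15]. Each of the following has probability at most $m^{-3}$ at a given count $n\le m$:

- an $L_1$ set misses the truth, by [17];
- a KL set misses the truth, by the method-of-types bound $\Pr[\mathrm{KL}(\hat T\|T)>z]\le(n+1)^{S-1}e^{-nz}$;
- $|\hat R-R|>\epsilon_n^R$, by Hoeffding's inequality;
- $|(\hat T-T)\cdot u|>H\sqrt{L/n}$, by Hoeffding's inequality, since $u$ is fixed before these samples are drawn.

Outside an event $F$ of probability at most $1/m$, none of these ever occurs. This proves validity, and outside $F$ we have $G_t\ge0$.

We will bound the left-hand side of (7), at a pair with $n\ge1$ samples in use, by
$$\lambda\,p_t\cdot G_t+\frac\xi{2H}+\frac{\xi\sigma_t^2}{H^2}+\frac{B'}n.\tag{8}$$
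In each case our choice of $m$ ensures that $B'/m\le\xi/(2H)$. Then (7) holds with $B=\max(2B',HU)$, the case $n=0$ being trivial. Lemma 5 with $\xi=\epsilon/9$ gives $\tilde O(SAHB/\epsilon)$ mistakes, with probability at least $1-\delta$. Below, $p=p_t$ and $q$ is the maximizer in (2).

*MBIE.* The left-hand side of (7) is at most $\gamma p\cdot G_t+2\epsilon_n^R+U\epsilon_n^T$. The last two terms are $\tilde O(H\sqrt{S/n})$. The inequality of arithmetic and geometric means gives (8) with $B'=\tilde O(SH^3/\xi)$. This proves Theorem 3(a).

*MBIE-KL.* KL divergence dominates squared Hellinger distance, so
$$\sum_{s'}\big(\sqrt{q(s')}-\sqrt{p(s')}\big)^2\le\rho:=4SL/n.$$
Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz, every vector $f$ satisfies
$$(q-p)\cdot f\le2\sqrt{\rho\;p\cdot f^2}+\rho\|f\|_\infty.\tag{9}$$
The left-hand side of (7) equals $\gamma\,[p\cdot G_t+(q-p)\cdot G_t+(q-p)\cdot V^*]$. Applying (9) to $G_t\in[0,U]^S$ and to $V^*-p\cdot V^*$ gives
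$$(q-p)\cdot G_t\le\frac{p\cdot G_t}{2H}+3HU\rho,\qquad (q-p)\cdot V^*\le\frac{\xi\sigma_t^2}{H^2}+\frac{2H^2\rho}{\xi}.\tag{10}$$
Thus (8) holds with $B'=\tilde O(SH^2/\xi)$. This proves Theorem 2(a).

*MBIE-KL($b$).* The preceding argument also applies to this learner, for any $n_1\le m$. Use it first with $\xi=1/(9S)$. Except with probability $\tilde O(SH^2/m)$, at most $N_1=\tilde O(S^4AH^3)$ timesteps have $G_t(s_t)>1/S$. The bound $N_1$ does not depend on $n_1$, and we set
$$n_1=\lceil8S^2(N_1+L)\rceil+1\le m.$$

By a Chernoff bound, except with probability $S^2Am^{-3}$, every successor of probability at least $1/S^2$ appears more than $N_1$ times among the first $n_1-1$ outcomes of its pair. Add both exceptional events to $F$.

Outside $F$, each such successor $s'$ was visited at a time with $G_t(s')\le1/S$ before the pair stored $u$. Hence $|u(s')-V^*(s')|\le2^{-b}H+1/S$. The other successors have total probability at most $1/S$, so
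$$p\cdot(V^*-u)^2\le3H^2(4^{-b}+1/S).$$
After the restart, $(q-p)\cdot u\le2H\sqrt{L/n}$. Applying (9) to $V^*-u$, we can replace the second inequality in (10) by
$$(q-p)\cdot V^*\le\tilde O\Big(H\sqrt{(1+4^{-b}S)/n}\Big)+H\rho .$$
This gives (8) with $B'=\tilde O((1+4^{-b}S)H^3/\xi+SH^2)$.

Before the restart, $\zeta_t\ge1/n_1$, so (7) holds as soon as $B\ge Un_1=\tilde O(S^6AH^4)$. Lemma 5 with $B=\max(2B',HU,Un_1)$ and $\xi=\epsilon/9$ proves Theorem 2(b). □

### 5.3. A lower bound for MBIE

An $L_1$ ball remains wide even when all observations agree. This is the source of the fourth power of $H$.

**Proof of Theorem 3(b).** Put $\Delta=400\epsilon/H\le1/100$. Arrange the states in a line, with the agent starting in the first and the last absorbing. Every action advances with probability $\eta$ and otherwise stays. Action 1 pays $\Delta$. The other actions pay 0, and so have gap $\Delta$.

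Let $\theta(n)=\epsilon^R_n+H\epsilon^T_n/2=\theta(1)/\sqrt n$. Let $n_*$ be the largest multiple of 4 with $\theta(n_*)\ge8\Delta$. Then
$$\theta(n_*)\le12\Delta,\qquad n_*\ge10h,\qquad n_*=\Omega(SH^4/\epsilon^2),$$
and the accuracy condition gives $n_*\le m$. Choose $\eta>0$ so small that $(1-\eta)^h\ge1/2$ and that, with probability at least $1/2$, every stay lasts more than $An_*+1$ steps. We work on this event.

*Claim.* If MBIE chooses an action that has exactly $n_*$ samples at a state $s$ other than the last, then every action at $s$ has more than $n_*/4$ samples.

We use induction along the line. At each earlier state, some action was chosen when it had $n_*$ samples. So all reward bounds there are at most $25\Delta\le1$. The chosen action at $s$ also has reward bound at most 1, and later states have value $H$. Therefore $\max\tilde V=H$.

All transitions observed at $s$ are self-loops. An action at $s$ with reward $r$ and $n\ge1$ samples thus has value $r+\gamma\tilde V(s)+z(n)$, where
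$$z(n)=\epsilon^R_n+\gamma\min(1,\epsilon^T_n/2)\,(H-\tilde V(s)).$$
Since $z(n_*)\le12\Delta$, we get $\tilde V(s)\le13\Delta H\le H/2$. It follows that no action at $s$ is untried, and that $z(n_*)\ge\theta(n_*)/4\ge2\Delta$. As $\epsilon^T_{n_*}\le1$, an action with $1\le n\le n_*/4$ would have
$$z(n)\ge2z(n_*)>z(n_*)+\Delta$$
and would be preferred to the chosen one. This proves the claim.

Consider the first $N'=(A+3)n_*/4$ steps of a stay at such a state. Either action 1 is taken at most $n_*$ times, or the claim applies to it. In both cases, at least $(A-1)n_*/4\ge N'/5$ of these steps use a suboptimal action.

Count these suboptimal steps in the window of length $h$ beginning at each of the $N'$ steps. The counts sum to at least $h(N'/5-h)\ge hN'/10$. So at least $N'/20$ windows have a count of at least $h/20$. The learner's actions are determined as long as it stays at $s$. Hence, at the start of such a window, (1) is at least
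$$\frac12\cdot\gamma^h\cdot\frac h{20}\cdot\Delta>\epsilon .$$
The total number of mistakes is at least $(S-1)N'/20=\Omega(S^2AH^4/\epsilon^2)$. □

### 5.4. Discussion

Theorem 1 concerns learners that keep one set per pair and require it to contain the true distribution. It does not apply to radii tuned below the level needed for validity, as in the experiments of [15], or to sets that couple different pairs. Nor does it apply to the exploration-bonus variant MBIE-EB of [15], which maintains no transition sets.

Theorem 2(b) shows that a limit on side information is necessary. For fixed $\gamma$ and small $\epsilon$, each bit per state is worth a factor of four in sample complexity, up to logarithms overall. About $\frac12\log_2S$ bits per state are needed, and suffice, to reach linear dependence on $S$.

## 6. Conclusion

We have shown that the quadratic dependence on the number of states in MBIE is shared by every valid choice of per-pair confidence sets made without extensive side information. In the stated parameter ranges, we determined up to logarithms the best sample complexity of this family with known rewards, and that of MBIE itself.

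Two gaps remain, each a single factor of $1/(1-\gamma)$. One lies between the general lower bounds for estimated and known rewards. The other lies between the lower bound with side information and the leading term of its upper bound.
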